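\documentclass{article}
\usepackage{amsmath,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\cO}{{\cal O}}
\newcommand{\cR}{{\cal R}}
\newcommand{\cD}{{\cal D}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bh}{{\bf h}}
\newcommand{\ind}{{\rm ind}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\noindent{\em Proof}.}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\Large \textbf{Galois Groups of Canonical Polynomial\\ Optimization Problems of Order $2^k$}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Minimizing a composition of $k$ quadratics minus a linear term leads to an algebraic equation of degree $2^k-1$. We determine, for every $k$ and every choice of coefficients, how far this equation can be reduced. The main step is to prove that the derivative of any composition of complex quadratics is a power of an indecomposable polynomial. Unless the composition is a pure power, the Galois group of that polynomial is alternating or symmetric. Hence only quartics and pure powers have a minimizer given by a formula in radicals.
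\end{abstract}

{\bf Key Words:} Canonical polynomials; polynomial decomposition; monodromy; solvability by radicals; 2-adic methods.

\section{Primal Problem and Motivation}
We study the minimization problem of order $2^k$, $k\ge2$,
\[
({\cal P})\qquad \min\left\{P(\bx)=p_k\circ\cdots\circ p_2\circ p_1(\bx)-\bh^T\bx \;|\; \bx\in\R^n\right\}.
\]
Here $p_1(\bx)$ is a positive multiple of $\|\bx\|^2$ plus an affine function, $p_2,\dots,p_k$ are real quadratics with positive leading coefficients, and $\bh\in\R^n$ is the load.

These {\em canonical polynomials} serve as multi-well energies in models of phase transitions \cite{DGao}. Canonical duality turns $({\cal P})$ into one algebraic equation in one unknown. For the double well, $k=2$, the equation is a cubic and has an explicit solution \cite{MG}. T.~K.~Gao \cite{Gao} treated $k=3$. He obtained a dual equation of degree seven, located its real roots, and identified the root which gives the global minimizer.

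It is natural to ask whether the reduction can be continued. At zero load the critical points are found with square roots alone, one layer at a time. Does any of this structure survive a nonzero load? More precisely, for which coefficients can the critical points be computed from radicals and equations of lower degree? For generic coefficients one expects no reduction, but special ones may behave differently. For example, the derivative of $\frac1{16}(x^4+c)^4$ is $(x^5+cx)^3$, so its equation of degree fifteen is really a quintic. We show that, at every depth, the extraction of such a root is the only possible reduction.

Galois theory was used to exclude closed forms in optimization by Bajaj \cite{Baj}. Ritt \cite{Ritt} described the polynomials that are invertible in radicals, and Burda and Khovanskii \cite{BK} allowed auxiliary equations of bounded degree as well. M\"uller \cite{Mul} listed the monodromy groups of indecomposable polynomials. These results are stated in terms of composition factors, and our difficulty is to find the composition factors of a derivative. The indecomposability criteria of Dujella, Gusi\'c and Tichy \cite{DGT,DG} assume integer coefficients with coprimality conditions, so they do not cover a continuous family. The Chebyshev polynomial of degree $2^k$ belongs to our family, and its derivative is indecomposable by the work of Dujella and Tichy on Fibonacci polynomials \cite{DT}. We know of no result for the whole family, or for the iterates of $x^2+c$ with $c$ arbitrary.

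Section 2 derives the critical point equation. Section 3 finds all its decompositions, for arbitrary complex coefficients, by a self-contained 2-adic argument. Section 4 treats the Galois group, and Section 5 draws the consequences for $({\cal P})$. Examples are given in Section 6.

\section{$P(\bx)$ and Its Critical Point Equation}
For constants $c_1,\dots,c_{k-1}$ define
\[
u_0=x,\qquad u_j=u_{j-1}^2+c_j,\qquad V=2^{-k}u_{k-1}^2 .
\]
Translate $\bx$ to remove the linear part of $p_1$, and complete the square in $p_2,\dots,p_k$ in turn. After multiplying $P$ by a positive constant, which rescales $\bh$, and adding a constant, we have
\begin{equation}\label{normal}
P(\bx)=V(\|\bx\|)-\bh^T\bx .
\end{equation}
These operations are rational in the data, and we use the form (\ref{normal}) from now on. The chain rule gives $u_j'=2^ju_0\cdots u_{j-1}$, so that
\[
W:=V'=u_0u_1\cdots u_{k-1},\qquad N:=\deg W=2^k-1 .
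\]
Write $W=xD(u_1)$ with $D$ a polynomial. Then $\nabla P=D(\|\bx\|^2+c_1)\bx-\bh$. For $\eta=\|\bh\|\neq0$ the critical points are therefore $\bx=\xi\bh/\eta$, where $\xi$ is a real solution of
\begin{equation}\label{crit}
W(\xi)=\eta .
\end{equation}
In the dual variable $\sigma=\xi^2+c_1$ this reads
\begin{equation}\label{dual}
R(\sigma):=(\sigma-c_1)D(\sigma)^2=\eta^2,\qquad \bx=\frac{\bh}{D(\sigma)} .
\end{equation}
For $k=3$, equation (\ref{dual}) is the dual equation of \cite{Gao} up to scaling, and $c_1$ and $-c_2$ are positive multiples of the constants called $H_2$ and $H_3$ there. Since $\xi=\eta/D(\sigma)$, the complex roots of (\ref{crit}) and (\ref{dual}) correspond bijectively and rationally. The two equations thus have the same Galois group over any field containing $\eta$ and the $c_j$.

Through Section 4 the $c_j$ may be complex. Put
\[
g=\gcd\left(\{k\}\cup\{j \,|\, c_j\ne0\}\right),\qquad m=2^g-1,\qquad d=\frac{2^k-1}{2^g-1}.
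\]
Because $u_j=u_{j-1}^2$ whenever $g\nmid j$, we have
\[
W=U^m,\qquad U=u_0u_gu_{2g}\cdots u_{k-g},\qquad \deg U=d .
\]
We call $V$ a {\em pure power} if all $c_j$ vanish.

\begin{lem}\label{gcd}
The greatest common divisor of the multiplicities of the roots of $W$ is $m$.
\end{lem}
\begin{pf}
Let $j_1<\dots<j_l$ be the indices with $c_j\neq0$, and put $j_0=0$, $j_{l+1}=k$. Then
\[
W=\prod_{a=0}^l u_{j_a}^{e_a},\qquad e_a=2^{j_{a+1}-j_a}-1,\qquad \gcd(e_0,\dots,e_l)=m .
\]
If $c_j\ne0$, then $u_j$ is coprime to $u_{j-1}$. Hence $\gcd(u_j,u_j')$ divides $u_0\cdots u_{j-2}$, whose degree is less than $\frac12\deg u_j$. So $u_j$ has a simple root. At this root $u_j'\neq0$, and therefore none of $u_0,\dots,u_{j-1}$ vanishes there. The root of $u_0$ is also simple. For each $a$, some root of $W$ thus has multiplicity $e_a$ plus an integer combination of $e_{a+1},\dots,e_l$. By descending induction, a common divisor of the multiplicities divides every $e_a$. Conversely, $m$ divides all the multiplicities.
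\end{pf}

Suppose that $V$ is not a pure power, and let $i$ be the least index with $c_i\ne0$. Throughout we write
\[
q=2^i,\qquad c=c_i,\qquad t=x^q,\qquad t^*=-t-2c .
\]
The reflection $t\mapsto t^*$ changes the sign of $u_i=t+c$ and preserves all later $u_j$. With $F(t)=u_i\cdots u_{k-1}$ we obtain
\begin{equation}\label{sym}
W=x^{q-1}F(t),\qquad F(t^*)=-F(t).
\end{equation}

\section{Complete Decompositions}
A polynomial is {\em indecomposable} if it is not a composition of two polynomials of degree at least two. In any composition $W=A\circ B$, an affine change of the intermediate variable makes $A$ and $B$ monic with $B(0)=0$.

\begin{thm}\label{dec}
Let $c_1,\dots,c_{k-1}\in\C$ be arbitrary. Suppose that $W=A\circ B$, where $A$ and $B$ are monic complex polynomials, $B(0)=0$ and $\deg B\ge2$. Then
\[
A(y)=y^r,\qquad B=U^{m/r}
\]
for some divisor $r$ of $m$. In particular, $U$ is indecomposable.
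\end{thm}
\begin{pf}
Put $r=\deg A$ and $s=\deg B$. Both are odd, $s\ge3$, and $A(0)=W(0)=0$. It suffices to prove that $A=y^r$, since Lemma \ref{gcd} then gives $r\,|\,m$ and $B=U^{m/r}$. The last assertion follows too: if $U=A_0\circ B$, then $A_0^m$ is a monomial, and Lemma \ref{gcd} forces $\deg A_0=1$.

If $V$ is a pure power, then $W$ has only one root, and so has $A$. Assume from now on that $V$ is not a pure power and that $A\ne y^r$.

The coefficients generate a finitely generated field. We embed it in a finite extension $L$ of $\Q_2$, which we enlarge when necessary. Replacing $W,B,A$ by $\mu^{-N}W(\mu x)$, $\mu^{-s}B(\mu x)$, $\mu^{-N}A(\mu^sy)$ replaces $c_j$ by $\mu^{-2^j}c_j$. We may therefore assume that
\[
\max_j|c_j|=1
\]
in the 2-adic absolute value, and that $W$ splits in $L$. Let $\cO$ be the ring of integers of $L$, $\pi$ a uniformizer and $\F=\cO/\pi\cO$. A bar denotes reduction modulo $\pi$. The roots of $W$ lie in $\cO$. Since $B$ divides $W$, we have $B\in\cO[x]$. Every root of $A$ is the value of $B$ at a root of $W$, and so lies in $\cO$.

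\medskip
\noindent{\em Step 1. Reduction modulo $\pi$.}
Each $\bar u_j$ is $x^{2^j}$ plus a constant, so
\[
\bar W=\prod_{j=0}^{k-1}(x-\alpha_j)^{2^j}.
\]
The multiplicities of different roots of $\bar W$ are sums over disjoint sets of powers of two. In particular they have different 2-adic orders.

Let $\beta$ be a root of $\bar A$. The multiplicities in $\bar W$ of the roots of $\bar B-\beta$ are a fixed multiple of their multiplicities in $\bar B-\beta$. Hence at most one root of $\bar B-\beta$ has odd multiplicity. As $s$ is odd,
\[
\bar B-\beta=(x-\alpha)C^2,\qquad \bar B'=C^2,\qquad \deg C\ge1 .
\]
Thus $\bar B'$ is nonconstant, and $\beta$ is the value of $\bar B$ at each of its roots. So $\bar A$ has only one root, which must be $0$. All roots of $A$ therefore lie in $\pi\cO$, and $\bar W=\bar B^r$. If $j$ is the least index with $\bar c_j\neq0$, then $\alpha_j\ne0$. Consequently $B$ has a root of absolute value one.

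\medskip
\noindent{\em Step 2. Passage to the variable $t$.}
By (\ref{sym}), the formal expansion of $W^{1/r}$ at infinity lies in $x^sL[[x^{-q}]]$. It also equals $B+{\rm const}+O(1/x)$. Hence
\[
B=x^bE(t),\qquad E\in\cO[t],\qquad 0<b<q,\qquad b\equiv s \pmod q .
\]
For $\zeta^q=1$ we have $W(\zeta x)=\zeta^{rs}W(x)$, and thus $A(\zeta^sy)=\zeta^{rs}A(y)$. Since $s$ is odd, $\zeta^s$ runs over all $q$-th roots of unity. Therefore
\[
A(y)=y^r\chi(y^{-q}),\qquad \chi(X)=\prod_\nu(1-\beta_\nu X),\qquad 0\ne\beta_\nu\in\pi\cO ,
\]
and the product is nonempty by assumption. With $Y=B^q=t^bE^q$ we get
\begin{equation}\label{F}
F=t^aE^r\chi(1/Y),\qquad a=\frac{br+1-q}{q}\in\Z .
\end{equation}
By Step 1, $E$ has a root $t_0\in\cO$ with $|t_0|=1$. Put $z=t-t_0$, and let $e\ge1$ be the order of $\bar E$ at $z=0$.

\medskip
\noindent{\em Step 3. Comparison of pole orders.}
We prove that
\begin{equation}\label{last}
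q=2,\qquad e=1,\qquad 0<|t_0+c|<1 .
\end{equation}
Let $\cR$ be the ring of series $\sum_{l\in\Z}a_lz^l$ with $a_l\in\cO$ and $a_l\to0$ as $l\to-\infty$. It is a complete discrete valuation ring with uniformizer $\pi$ and residue field $\F((z))$. Let $\cR^+=\cO[[z]]$. Then $t$ is a unit of $\cR^+$, and $E$ and $Y$ are units of $\cR$. Since $r$ is odd, every element of $1+\pi\cR$ has a unique $r$-th root in $1+\pi\cR$, given by the binomial series. Define
\[
\Psi=E\,\chi(1/Y)^{1/r},\qquad Z=t^{-b}\Psi^{-q}=Y^{-1}\chi(1/Y)^{-q/r}.
\]
Define $E^*,\Psi^*,Z^*$ by the same formulas with $t^*$ in place of $t$. They have the same reductions as $E,\Psi,Z$, because $t^*\equiv t\pmod 2$.

Put $\theta=t^*/t\in1+2\cR^+$. By (\ref{F}) we have $F=t^a\Psi^r$, so (\ref{sym}) gives $(\Psi^*/\Psi)^r=-\theta^{-a}$. As $-1\in1+\pi\cR$, uniqueness of the root yields
\begin{equation}\label{star}
\Psi^*=-\theta^{-a/r}\Psi,\qquad Z^*=\lambda Z,\qquad \lambda=\theta^{(1-q)/r}.
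\end{equation}

The formal series $\chi(X)^{1/r}$ lies in $1+\pi X\cO[[\pi X]]$. If $T=X\chi(X)^{-q/r}$, then reversion of series shows that $\cO[[\pi X]]=\cO[[\pi T]]$. Hence
\[
\chi(X)^{-1/r}=\Gamma(T)=1+\sum_{l\ge1}\gamma_lT^l,\qquad \gamma_l\in\pi^l\cO .
\]
Not all $\gamma_l$ vanish, since $\chi\ne1$. These series converge when any element of $\cR$ is substituted for $X$. Thus $E=\Psi\,\Gamma(Z)$ and $E^*=\Psi^*\Gamma(Z^*)$. With (\ref{star}), this gives
\begin{equation}\label{key}
\Delta:=-\theta^{a/r}E^*-E=\Psi\sum_{l\ge1}\gamma_l(\lambda^l-1)Z^l .
\end{equation}
By its definition, $\Delta$ lies in $\cR^+$. We compute the order of its reduction from the right side.

We have
\[
\theta-1=-\frac{2(t+c)}{t},\qquad \theta^2-1=\frac{4c(t+c)}{t^2}.
\]
For $\nu\ge1$, the element $\theta^{2^\nu}+1\in2+4\cR^+$ is twice a unit of $\cR^+$. Moreover, if $w\in1+\pi\cR^+$ and $\omega$ is a quotient of odd integers, the binomial series shows that $w^\omega-1$ is $w-1$ times a unit of $\cR^+$. Since $(1-q)/r$ is such a quotient and $c\neq0$, it follows that
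\[
\lambda^l-1=\kappa_l\,\varepsilon_l\,(t+c),\qquad 0\ne\kappa_l\in\cO,\qquad \varepsilon_l\in(\cR^+)^\times .
\]

The numbers $\gamma_l\kappa_l$ tend to zero and do not all vanish. Let $l_0$ be the largest index at which $|\gamma_l\kappa_l|$ is maximal, and put $\gamma=\gamma_{l_0}\kappa_{l_0}$. By (\ref{key}), $\Delta/\gamma$ lies in $\cR$ and has reduction
\[
(\bar t+\bar c)\,\bar E\,\sum_{l=1}^{l_0}\overline{(\gamma_l\kappa_l/\gamma)}\;\bar\varepsilon_l\,\bar Y^{-l}.
\]
Let $\delta\in\{0,1\}$ be the order of $\bar t+\bar c$ at $z=0$. As $\bar Y$ has order $qe$, this reduction has order exactly
\[
\delta-e(ql_0-1).
\]
But $\Delta$ contains no negative powers of $z$, so the order is nonnegative. This forces $q=2$ and $\delta=e=l_0=1$. The order is then zero, and $\Delta/\gamma$ is a unit of $\cR^+$.

The equality $\delta=1$ says that $|t_0+c|<1$. We may therefore evaluate elements of $\cR^+$ at $t=-c$, and units have nonzero values. At this point $t^*=t$ and $\theta=1$, so $\Delta$ takes the value $-2E(-c)$. Hence $E(-c)\ne0$, and $t_0\ne-c$. This proves (\ref{last}).

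\medskip
\noindent{\em Step 4. Two involutions.}
By (\ref{last}), $Y=tE^2=Y_2z^2+Y_3z^3+\cdots\in\cO[z]$, with $Y_2$ a unit. Regard $Y$ as a function of $z$. For $z\in\pi\cO$, Hensel's lemma shows that the polynomial
\[
\frac{Y(w)-Y(z)}{w-z}=Y_2(w+z)+Y_3(w^2+wz+z^2)+\cdots
\]
has exactly one root $w=\iota(z)$ in $\pi\cO$. The polynomial is symmetric in $w$ and $z$, so $\iota$ is an involution, and $Y\circ\iota=Y$. The equation also gives $|w+z|\le\max(|w|,|z|)^2$. Hence $|\iota(z)|=|z|$, and any nonzero fixed point of $\iota$ has $|z|\ge|2|$.

Put $\rho=|2(t_0+c)|$, so that $0<\rho<|2|$. Consider the finite set
\[
S=\{z\in L\;|\;\; |z|\le\rho,\;F(t_0+z)=0\},
\]
which contains $0$. Since $A$ is odd, $tF^2=A(B)^2$ is a polynomial in $Y=B^2$. So $\iota$ acts on $S$, with $0$ as its only fixed point. Thus $S$ has an odd number of elements.

The reflection $t\mapsto t^*$ is the map $z\mapsto-z-2(t_0+c)$. By (\ref{sym}), it also acts on $S$. Its only fixed point in $L$ is $-(t_0+c)$, whose absolute value $\rho/|2|$ exceeds $\rho$. Thus $S$ has an even number of elements, a contradiction.
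\end{pf}

\begin{remark}\rm
Rescaling and then reducing modulo the prime that divides the degree is the method used in \cite{CA} for the Casas-Alvero problem. Here it gives only Step 1, because $\bar W$ can be a perfect power when $W$ is not. Counting one set with two involutions is familiar from Zagier's proof of the two squares theorem \cite{Zag}.
\end{remark}

\section{The Galois Group}
Let $G$ be the Galois group of $U(x)-y$ over $\C(y)$, that is, the monodromy group of $U$. We use the odd degree part of M\"uller's theorem \cite{Mul}; see also \cite[Theorems 4 and 7]{BK}. It states that an indecomposable polynomial of odd degree $d$, whose monodromy group is neither $A_d$ nor $S_d$, falls under one of the following cases.
\begin{enumerate}
\item[(a)] Up to affine changes of source and target, it is $x^d$ or the Chebyshev polynomial $T_d$.
\item[(b)] The degree is $9$, $11$, $13$ or $23$.
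\item[(c)] The degree is $21$ and the group is $P\Gamma L_3(4)$.
\item[(d)] The degree is $2^l-1$ and the group is $GL_l(2)$, where $l=3,4,5$.
\end{enumerate}
In (c) and (d) the action is on the points of the projective space or of its dual.

\begin{thm}\label{gal}
Suppose that $k\ge3$ and that $V$ is not a pure power. Then $d\ge5$, and $G$ is $A_d$ or $S_d$. If $u_j(0)\neq0$ for $i\le j\le k-1$, then $G=S_d$. If the $c_j$ are real and $g=1$, then the Galois group of $W(x)-\eta$ over $\R(\eta)$ is always $S_N$.
\end{thm}
\begin{pf}
Since $g$ is a proper divisor of $k\geq3$, we have $d\ge5$. For $y\in\C$ let $\ind(y)=d-\#U^{-1}(y)$. This is $d$ minus the number of cycles of the local monodromy at $y$, and $\sum_y\ind(y)=d-1$. Let $\nu$ be the number of distinct nonzero roots of $F$. Then $\nu\ge1$, since $F(-c)=0$, and
\begin{equation}\label{RH}
\sum_{y\ne0}\ind(y)=\#U^{-1}(0)-1=q\nu .
\end{equation}
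We have $U(\zeta x)=\zeta^dU(x)$ for $\zeta^q=1$, and $d$ is odd. So the nonzero critical values fall into orbits of size $q$, on each of which $\ind$ is constant. By (\ref{RH}) there is at least one orbit.

If $F(0)\ne0$, then $\nu$ is odd, because the reflection pairs off the roots of $F$ other than $-c$. By (\ref{RH}), some $\ind(y)$ is then odd. Therefore
\begin{equation}\label{odd}
F(0)\neq0\quad\Longrightarrow\quad G\not\subseteq A_d .
\end{equation}
By Theorem \ref{dec}, $U$ is indecomposable. We exclude (a)--(d) in turn.

(a) A power has one finite critical value and $T_d$ has two, whereas $U$ has at least $q$. Only $T_d$ remains, with $q=2$, $g=1$ and $d=N\ge7$. Since $W$ is odd, $W=\alpha T_N(\beta x)$ for some nonzero $\alpha,\beta$. The roots of $F$ are then $\beta^{-2}\sin^2j\phi$, where $\phi=\pi/N$ and $1\le j\le(N-1)/2$. By (\ref{sym}) they form a centrally symmetric set. However, the first and last gaps of the increasing sequence $\sin^2j\phi$ are $\sin\phi\sin3\phi$ and $\sin\phi\sin2\phi$, and these differ for $N\ge7$.

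(b) The ones in the binary expansion of $d$ are equally spaced, which excludes $11$, $13$ and $23$. If $d=9$, then $g=3$ and $q=8$. There are then eight critical values, each of index one. So $G$ is transitive and generated by transpositions, and $G=S_9$.

(c) Here $g=2$ and $q\ge4$. The fixed points of a nontrivial collineation of the plane of order four either form a subplane of order two or lie in the union of a line and a point. At least $14$ points are thus moved, and every critical value has index at least $7$. This is impossible, as $4\cdot7>20$.

(d) Here $g=1$, $l=k$ and $U=W$. A nontrivial element of $GL_k(2)$ moves at least $2^{k-1}$ vectors, so every critical value has index at least $2^{k-2}$. There are at least two nonzero critical values, and hence $\ind(0)<2^{k-1}$.

The local degrees of $V$ are powers of two. So all roots of $W=V'$ have odd multiplicity, and the local monodromy at $0$ has odd order. A nontrivial element of $GL_k(2)$ which fixes a hyperplane pointwise has order two. A nontrivial element of odd order therefore moves at least $3\cdot2^{k-2}$ vectors, in cycles of length at least three. Its index is at least $2^{k-1}$. It follows that the local monodromy at $0$ is trivial, so $W$ has simple roots and $F(0)\ne0$. By (\ref{odd}), the simple group $GL_k(2)$ would have a subgroup of index two, a contradiction.

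Thus $G\supseteq A_d$, and the second assertion follows from (\ref{odd}). Finally, $N\equiv3\pmod4$, so the discriminant of $W(x)-\eta$ has leading term $-N^N\eta^{N-1}$. For real $c_j$ it is not a square in $\R(\eta)$, which proves the last assertion.
\end{pf}

\section{Solvability Conditions}
\subsection{Formulas in the load}
Following \cite{BK}, we call an algebraic function of $\eta$ {\em representable in $\ell$-radicals} if it lies in a finite tower of fields over $\C(\eta)$ in which each step adjoins a radical or a root of a polynomial of degree at most $\ell$. For $\ell\le4$ this is the usual representability in radicals.

\begin{thm}\label{rad}
Let $\xi(\eta)$ be any solution branch of (\ref{crit}), for instance one which gives the global minimizer of $({\cal P})$. If $k=2$ or $V$ is a pure power, then $\xi$ is representable in radicals. In every other case it is not, and it is representable in $\ell$-radicals if and only if
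\[
\ell\ \ge\ d=\frac{2^k-1}{2^g-1}.
\]
\end{thm}
\begin{pf}
In the first two cases (\ref{crit}) is a cubic or a binomial equation. Otherwise put $y=U(\xi)$. Since $y^m=\eta$, one radical and one equation of degree $d$ give $\xi$.

Suppose that $\ell<d$ suffices. Then $\xi$ also lies in a tower of the same kind over $\C(y)$. In the Galois group of the normal closure of this tower, every nonabelian composition factor has order at most $\ell!$. The polynomial $U(x)-y$ is irreducible and has the root $\xi$, so $G$ is a quotient of that group. By Theorem \ref{gal}, $G$ has the nonabelian composition factor $A_d$. Its order is $d!/2>\ell!$, a contradiction. Since $d\geq5$, radicals alone do not suffice.
\end{pf}

If $c_1\ne0$, or $c_{k-1}\ne0$, or $k$ is prime and $V$ is not a pure power, then $g=1$. For $k\geq3$ the degree $2^k-1$ of the canonical dual equation is then the least possible.

\subsection{Individual loads}
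Theorem \ref{rad} does not exclude expressions in radicals at particular loads. We treat these by the method of Fried \cite{Fri} and M\"uller \cite{Mul2}, using two classical facts.

The first is Siegel's theorem \cite[Chapter 8]{Lang}. If a nonconstant function on a smooth, projective, geometrically irreducible curve over $\Q$ has integer values at infinitely many rational points, then it has at most two distinct poles. The second is that, for odd $N\ge7$, a subgroup of $A_N$ of index at most $2N$ contains a point stabilizer $A_{N-1}$ \cite[Theorem 5.2A]{DM}.

\begin{thm}\label{int}
Let $P$ have the form (\ref{normal}) with $k\ge3$, rational $c_j$ and $g=1$. Fix a positive integer $M$. For all but finitely many $\bh\in M^{-1}\Z^n$, each critical point of $P$ either lies in $\Q^n$ or has no nonzero coordinate expressible in radicals over $\Q$.
\end{thm}
\begin{pf}
Let $\Omega$ be the splitting field of $R(\sigma)-v$ over $\Q(v)$, and let $\hat G\subseteq S_N$ be its Galois group. Extend the base field to $\C(\eta)$, where $\eta^2=v$. By Section 2 and Theorem \ref{gal}, $\hat G\supseteq A_N$.

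Let $v_0\in M^{-2}\Z$ be a value that is not critical for $R$. The Galois group of $R(\sigma)-v_0$ is a decomposition group $\cD\subseteq\hat G$, and the fixed field $\Omega^{\cD}$ has a rational place over $v_0$. In particular, its curve is geometrically irreducible. Suppose that the same $\cD$ occurs for infinitely many $v_0$. By Siegel's theorem, $M^2v$ has at most two poles on this curve. Each has order at most $N$, since the inertia group at infinity is generated by an $N$-cycle. Hence
\[
[A_N:\cD\cap A_N]\le[\hat G:\cD]\le2N ,
\]
and $\cD$ contains some $A_{N-1}$.

So for all but finitely many $v_0$, the polynomial $R(\sigma)-v_0$ has an irreducible factor of degree $N$ or $N-1$ with nonsolvable Galois group. Any root that is expressible in radicals is then rational. Only finitely many $\bh\in M^{-1}\Z^n$ have $\|\bh\|^2$ zero or exceptional. For any other $\bh$, suppose that a nonzero coordinate of the critical point $\bx=\bh/D(\sigma)$ is expressible in radicals. Then so are $D(\sigma)$ and $\sigma=c_1+\|\bh\|^2/D(\sigma)^2$. Thus $\sigma$ is rational, and so is $\bx$.
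\end{pf}

\section{Applications}
\subsection{Case $k=3$}
By Theorem \ref{gal}, the dual equation of \cite{Gao} has Galois group $S_7$ over $\R(\eta)$ unless $H_2=H_3=0$.

The numerical examples of that paper can be checked directly. In the one-dimensional example, the substitution $x=2w-3$ turns $P'(x)=0$ into
\[
f(w)=4w(w^2-1)(w^2-2)(w^2-3)-1=4w^7-24w^5+44w^3-24w-1=0 .
\]
The 2-adic Newton polygon of $f$ is one segment of slope $2/7$, so $f$ is irreducible. Its factorization into irreducibles modulo $3$ is
\[
f\equiv(w^3+w^2-1)(w^4-w^3+w^2+1).
\]
The Galois group is thus transitive of prime degree, and it contains a 3-cycle and an odd permutation. It equals $S_7$, so none of the seven critical points is expressible in radicals. The two-dimensional example has the same dual equation, and the same conclusion holds for it.

\subsection{Case $k=4$}
There are exactly three possibilities for order sixteen. If $c_1=c_2=c_3=0$, radicals suffice. If $c_1=c_3=0$ and $c_2\ne0$, the critical points satisfy
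\[
\xi^5+c_2\xi=\eta^{1/3},
\]
and a quintic cannot be avoided. For all other coefficients an equation of degree fifteen is needed.

\subsection{Iterates of a quadratic}
Let $f_c(x)=x^2+c$ with $c\in\C\setminus\{0\}$, and take all $c_j=c$. The derivative of the $k$-th iterate of $f_c$ is $2^kW$. By Theorem \ref{dec} it is indecomposable for every $k\ge2$. For $k\ge3$ its monodromy group contains $A_{2^k-1}$, although the monodromy group of the iterate itself is a 2-group. The group is $S_{2^k-1}$ whenever $0$ is not a periodic point of $f_c$ of period less than $k$.

\section{Conclusions}
The single integer $g$, which is read off from the positions of the nonzero coefficients, decides how far $({\cal P})$ can be reduced. Apart from quartics and pure powers, one root extraction leaves an equation of degree $(2^k-1)/(2^g-1)$, and no algebraic procedure replaces it by equations of lower degree.

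Theorem \ref{dec} uses no group theory. Theorems \ref{gal}--\ref{int} depend, through \cite{Mul}, on the classification of finite simple groups. We have not decided whether $G=A_d$ can occur over $\C$ when $u_j(0)=0$ for some $j>i$. Theorems \ref{rad} and \ref{int} hold in either case.

\begin{thebibliography}{99}
\bibitem{Baj} C. Bajaj, The algebraic degree of geometric optimization problems, {\em Discrete Comput. Geom.} 3 (1988), 177--191.
\bibitem{BK} Y. Burda and A. Khovanskii, Polynomials invertible in $k$-radicals, arXiv:1209.5137.
\bibitem{DM} J. D. Dixon and B. Mortimer, {\em Permutation Groups}, Springer, 1996.
\bibitem{DG} A. Dujella and I. Gusi\'c, Indecomposability of polynomials and related Diophantine equations, {\em Q. J. Math.} 57 (2006), 193--201.
\bibitem{DGT} A. Dujella, I. Gusi\'c and R. F. Tichy, On the indecomposability of polynomials, {\em \"Osterreich. Akad. Wiss. Sitzungsber. Abt. II} 214 (2005), 81--88.
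\bibitem{DT} A. Dujella and R. F. Tichy, Diophantine equations for second-order recursive sequences of polynomials, {\em Q. J. Math.} 52 (2001), 161--169.
\bibitem{Fri} M. Fried, On Hilbert's irreducibility theorem, {\em J. Number Theory} 6 (1974), 211--231.
\bibitem{DGao} D. Y. Gao, Complete solutions and extremality criteria to polynomial optimization problems, {\em J. Global Optim.} 35 (2006), 131--143.
\bibitem{Gao} T. K. Gao, Complete solutions to a class of 8th order polynomial optimization problems, arXiv:1205.6886.
\bibitem{CA} H.-C. Graf von Bothmer, O. Labs, J. Schicho and C. van de Woestijne, The Casas-Alvero conjecture for infinitely many degrees, {\em J. Algebra} 316 (2007), 224--230.
\bibitem{Lang} S. Lang, {\em Fundamentals of Diophantine Geometry}, Springer, 1983.
\bibitem{MG} D. Morales-Silva and D. Y. Gao, Complete solutions and triality theory to a nonconvex optimization problem with double-well potential in $\R^n$, arXiv:1110.0285.
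\bibitem{Mul} P. M\"uller, Primitive monodromy groups of polynomials, {\em Contemp. Math.} 186 (1995), 385--401.
\bibitem{Mul2} P. M\"uller, Finiteness results for Hilbert's irreducibility theorem, {\em Ann. Inst. Fourier} 52 (2002), 983--1015.
\bibitem{Ritt} J. F. Ritt, On algebraic functions which can be expressed in terms of radicals, {\em Trans. Amer. Math. Soc.} 24 (1922), 21--30.
\bibitem{Zag} D. Zagier, A one-sentence proof that every prime $p\equiv1\pmod 4$ is a sum of two squares, {\em Amer. Math. Monthly} 97 (1990), 144.
\end{thebibliography}

\end{document}
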